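# Feature Selection in Soft-Margin Gaussian SVMs via Localization and Spectral Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting features while training a kernel Support Vector Machine (SVM) leads to a nonconvex mixed-integer program. We study it for the soft-margin SVM with $m$ samples, $n$ features and penalty $C$, allowing a relative error $\varepsilon$ in the training objective. Our first result is that every dataset has $m\varepsilon^{-2}\,\mathrm{polylog}(m(1+C)/\varepsilon)$ features which, after rescaling, preserve this objective. A single choice serves all labelings, all Gaussian bandwidths and all mixtures of Gaussian kernels. Our second result is a deterministic algorithm that, for a Gaussian kernel of any bandwidth, selects exactly $B$ unscaled features whose objective is within a factor $1+\varepsilon$ of the best. Its running time is $\exp(m\varepsilon^{-2}\,\mathrm{polylog}(mn(1+C)/\varepsilon))$ times a polynomial. Direct arguments give $m^2$ in place of $m$ in both results. The dependence on $m$ is optimal up to the logarithmic factors, in the second case under the Exponential Time Hypothesis. The bounds are asymptotic, and they are informative only when features far outnumber samples.

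## 1 Introduction

A classifier that reads few variables is easier to inspect and cheaper to deploy. The need to discard variables is greatest when there are many more of them than samples. For linear SVMs, the theory of this regime is well developed: the objective is a convex function of the feature weights, and a number of rescaled features proportional to the number of samples preserves the margin [18].

Much less is known for nonlinear SVMs. D'Onofrio, Faenza and Palagi [10] place a cardinality constraint in the dual of a kernel SVM. They prove that, for polynomial kernels and fixed dual variables, the objective is monotone and supermodular in the selected set. They also show that supermodularity fails for the Gaussian kernel, which they leave to future work. Their algorithms for the full problem are heuristics, and they certify optima by enumerating all $\binom nB$ subsets.

We ask how many features a Gaussian SVM really needs, and how much of this enumeration is unavoidable. We answer both questions in terms of the number of samples, with no assumption on the geometry of the data or on the bandwidth.

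### 1.1 Related work

Classical methods for kernel feature selection use gradient descent on feature scalings [25] or recursive elimination [13]. Jiménez-Cordero, Morales and Pineda [15] compute local optima of a min–max model. Tamura, Takano and Miyashiro [22] optimize kernel–target alignment by mixed-integer programming. For the related problem of selecting variables in two-sample tests, Wang, Dey and Xie [24] give guarantees for additive kernels and a heuristic for Gaussian ones. None of these works bounds the relative error in the Gaussian SVM objective.

The closest guarantee is that of Paul, Magdon-Ismail and Drineas [18], who apply the spectral sparsifiers of Batson, Spielman and Srivastava [3] to linear SVMs. Brown, Laddha and Singh [4] select vectors to maximize the least eigenvalue of their Gram sum, with an exponent nearly linear in the dimension. Both works rely on a spectral approximation of the linear Gram matrix. By itself, such an approximation controls the Gaussian kernel matrix only at accuracy $O(m^{-1/2})$ (Appendix A.3), where the bound of [3] is already of order $m^2$.

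Taylor expansion reduces a Gaussian kernel to polynomial kernels [1, 7], but the required degree grows with the bandwidth parameter times the squared diameter of the data. To remove this dependence we combine three known ideas: the conjugation method of Combes and Thomas [6], operator norm localization [5], and the sparse covers of Awerbuch and Peleg [2].

A step of our proof is a decay estimate for inverse kernel matrices. Such estimates are known with a decay length that grows as a power of the condition number [9], and for kernels of elliptic operators in fixed dimension [20]. Ours holds in every dimension, and its decay length is only the square root of a logarithm.

### 1.2 Contribution

Our structural result is Proposition 1. It states that, up to a small spectral error, the regularized Gaussian kernel matrices at all bandwidths are determined by two pieces of information. One is the linear Gram matrix, to inverse polylogarithmic accuracy. The other is a nearly linear number of pairwise distances, to inverse polynomial accuracy. Both are linear in the feature weights. For the soft-margin SVM we deduce the following.

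- **Sparsification (Theorem 1).** A nearly linear number of rescaled features preserves the training objective. They can be found by convex programming, without knowing the labels or the bandwidth.
- **Approximation scheme (Theorem 2).** The problem with an exact budget and no rescaling can be solved to relative error $\varepsilon$, in time whose exponent is nearly linear in $m$ and polylogarithmic in $n$ and $C$. This covers both the search for the best subset and the model of [10], which are different problems (Remark 1).
- **Lower bounds (Theorem 3 and Appendix A.3).** Some datasets need $m-1$ features. Under the Exponential Time Hypothesis, neither problem has an approximation scheme running in time $2^{o(m)}\mathrm{poly}(n)$.

A Gaussian kernel matrix depends on $\binom m2$ distances, so Carathéodory's theorem and dynamic programming give the first two results with $m^2$ in place of $m$. We know of no earlier subquadratic bound that is valid at every bandwidth.

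Section 2 introduces the models. Section 3 presents the structural result and sparsification, Section 4 the approximation scheme, and Section 5 the lower bounds. Section 6 concludes, and the longer proofs are in the Appendix.

## 2 Feature selection for soft-margin kernel SVMs

### 2.1 Kernels and the training objective

The data are $(x^i,y^i)\in\mathbb R^n\times\{-1,1\}$ for $i\in[m]$, with $m,n\ge2$. Let $u_j=(x^1_j,\dots,x^m_j)^T$ be the column of feature $j$. For weights $\beta\in\mathbb R^n_+$, define
$$G(\beta)=\sum_j\beta_ju_ju_j^T,\qquad D_{ih}(\beta)=\sum_j\beta_j(x^i_j-x^h_j)^2=(e_i-e_h)^TG(\beta)(e_i-e_h).$$
Thus feature $j$ is rescaled by $\sqrt{\beta_j}$. We identify a set $S\subseteq[n]$ with its indicator vector.

The Gaussian kernel matrix is $K(\beta)_{ih}=e^{-\gamma D_{ih}(\beta)}$. More generally, we call a kernel *radial* if
$$K(\beta)_{ih}=\int e^{-\gamma D_{ih}(\beta)}\,d\mu(\gamma)$$
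for a probability measure $\mu$ on $[0,\infty)$. By Schoenberg's theorem [21], this covers every continuous function of Euclidean distance that equals 1 at distance 0 and is positive definite in all dimensions. Examples are the Matérn and rational quadratic kernels. The polynomial kernel of integer degree $d\ge1$ has $K(\beta)_{ih}=(c+\gamma G(\beta)_{ih})^d$, with $c\ge0$ and $\gamma>0$.

Let $Y=\mathrm{diag}(y)$ and $0<C<\infty$. For a positive semidefinite matrix $K$, the *training objective* is
$$P(K)=\max\Big\{\mathbf 1^T\alpha-\tfrac12\alpha^TYKY\alpha:\ y^T\alpha=0,\ 0\le\alpha\le C\Big\}.\tag{1}$$
By duality, it equals the minimum of
$$\tfrac12\|g\|^2+C\sum_i\max\{0,\,1-y^i(g(x^i)+b)\}\tag{2}$$
over $b\in\mathbb R$ and $g$ in the Hilbert space of the kernel. We abbreviate $P(K(\beta))$ to $P(\beta)$.

For positive semidefinite matrices or nonnegative numbers, $A\approx_\varepsilon A'$ means $e^{-\varepsilon}A'\preceq A\preceq e^{\varepsilon}A'$. This relation is preserved by sums, and errors add along chains. Matrix norms are operator norms, and $A^{\circ k}$ is the entrywise power. The Schur product theorem, which also underlies the supermodularity proof in [10], gives
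$$A\approx_\delta A'\ \Longrightarrow\ A^{\circ k}\approx_{k\delta}(A')^{\circ k}.\tag{3}$$

**Lemma 1.** *If $0\le\lambda\le1/C$ and $K'+\lambda I\approx_\varepsilon K+\lambda I$, then $P(K')\approx_{2\varepsilon}P(K)$.*

*Proof.* Let $\alpha$ be optimal for $K$. Put $A=\mathbf 1^T\alpha$, $F=\alpha^TYKY\alpha$ and $\theta=e^\varepsilon$. Since $s\alpha$ is feasible for $0\le s\le1$, optimality gives $F\le A$. Also $\lambda\|\alpha\|^2\le A$. Therefore
$$\alpha^TYK'Y\alpha\le\theta F+(\theta-1)\lambda\|\alpha\|^2\le F+2(\theta-1)A.$$
Evaluating (1) for $K'$ at $\alpha/\theta$ gives $P(K')\ge(A-F/2)/\theta^2=P(K)/\theta^2$. The other inequality follows by symmetry. ∎

### 2.2 Two mixed-integer formulations

Given a budget $B$, we consider
$$\min\{P(S):\ |S|=B\},\tag{4}$$
$$\max\{P(S):\ |S|=B\}.\tag{5}$$

**Remark 1.** Problem (4) asks for the features on which the SVM fits best. It is a min–max problem, like the model of [15]. The model of [10] minimizes $\frac12\alpha^TYK(S)Y\alpha-\mathbf 1^T\alpha$ jointly over $\alpha$ and $S$. Its minimum over $\alpha$ is $-P(S)$, so that model is problem (5). It selects the subset with the *largest* regularized training loss, that is, the most damaging deletion of $n-B$ features. We treat both problems.

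## 3 Sparsification for radial kernels

### 3.1 A stability property

For $\varepsilon,\lambda\in(0,1]$, set
$$\ell=\ln\frac{100m}{\lambda\varepsilon},\quad t=10^4\ell^7,\quad\delta=\frac{\varepsilon}{2400\,t},\quad\eta=\frac{\delta\lambda}m,\quad q=4m\log_2\frac{16}\eta.\tag{6}$$
Note that $q=O(m\ell)$. The next proposition is proved in Appendix A.1.

**Proposition 1.** *For every $\beta\in\mathbb R^n_+$ there is a set $\mathcal E$ of at most $q$ pairs of samples, computable in polynomial time, with the following property. If $\beta'\in\mathbb R^n_+$ satisfies*
$$G(\beta')\approx_\delta G(\beta)\qquad\text{and}\qquad D_{ih}(\beta')\approx_\eta D_{ih}(\beta)\quad\text{for all }\{i,h\}\in\mathcal E,\tag{7}$$
*then $K(\beta')+\lambda I\approx_\varepsilon K(\beta)+\lambda I$ for every radial kernel.*

The idea is as follows. Once an origin is fixed, the Gaussian kernel factors as $e^{-\gamma\|x\|^2}e^{2\gamma\langle x,z\rangle}e^{-\gamma\|z\|^2}$. The middle factor is a positive combination of polynomial kernels and obeys (3). The outer factors are what distinguishes the Gaussian case, and they stay fixed if distances to the origin stay fixed.

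This argument is useful only near the origin, where a low degree suffices. We therefore prove that a spectral approximation on all balls of polylogarithmic radius implies a global one. We then choose origins for all such balls, at all bandwidths, using only $q$ distances.

### 3.2 An algorithm based on partial coloring

**Theorem 1.** *Let $\varepsilon,\lambda\in(0,1]$, and let $\ell$ be as in (6). There is $N_0=O(m\varepsilon^{-2}\ell^{15})$ such that, for every dataset:*

1. *every $\beta\in\mathbb R^n_+$ can be replaced by some $\beta'\in\mathbb R^n_+$ with at most $N_0$ nonzero entries;*
2. *every $\beta\in[0,1]^n$ can be replaced by some $\beta'\in[0,1]^n$ with the same sum and at most $N_0$ fractional entries.*

*In both cases $K(\beta')+\lambda I\approx_\varepsilon K(\beta)+\lambda I$ for all radial kernels simultaneously. Hence $P(\beta')\approx_{2\varepsilon}P(\beta)$ for all radial kernels, all labels and all $C\le1/\lambda$. A randomized algorithm finds $\beta'$ by solving an expected $O(\log n)$ semidefinite programs of polynomial size.*

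Part 1 with $\beta=\mathbf 1$ is a radial-kernel counterpart of the guarantee in [18]. Part 2 shows that the continuous relaxations of (4) and (5) have near-optimal solutions that are binary outside $N_0$ coordinates.

We follow the discrepancy approach to sparsification of Reis and Rothvoss [19], with linear side constraints as in [17]. It uses the following result.

**Proposition 2 (Rothvoss [8]).** *There is a constant $c_0>0$ with the following property. Let $V\subseteq\mathbb R^N$ be a subspace of codimension at most $c_0N$. Let $\mathcal K\subseteq V$ be closed, convex and symmetric, with standard Gaussian measure in $V$ at least $e^{-c_0N}$. Then, with probability $1-e^{-\Omega(N)}$, the point of $\mathcal K\cap[-1,1]^N$ nearest to a standard Gaussian vector has at least $c_0N$ coordinates in $\{-1,1\}$.*

We also use the following bound [23, Theorem 4.1.1]. For symmetric $m\times m$ matrices $A_j$ and independent standard Gaussians $g_j$,
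$$\mathbb E\Big\|\sum_jg_jA_j\Big\|\le\sqrt{2\ln(2m)}\,\Big\|\sum_jA_j^2\Big\|^{1/2}.\tag{8}$$

*Proof of Theorem 1.* Take the set $\mathcal E$ that Proposition 1 gives for $\beta$. Put $b=\infty$ in part 1 and $b=1$ in part 2. Starting from $w=\beta$, we repeat the following step while the number $N$ of coordinates with $0<w_j<b$ exceeds $N_0=\kappa(q+m\delta^{-2}\ln(2m))$. Here $\kappa$ is a large absolute constant.

For each such coordinate, let $a_j=\min\{w_j,b-w_j\}$. Let $s_j=1$ if $a_j=w_j$, and $s_j=-1$ otherwise. Set $v_j=\sqrt{a_j}\,G(w)^{-1/2}u_j$, taking the inverse on the range of $G(w)$. Then $\sum_jv_jv_j^T\preceq I$. Hence the set $J$ of these coordinates with $\|v_j\|^2\le2m/N$ has at least $N/2$ elements.

A vector $\xi\in\mathbb R^J$ defines the update $w_j\leftarrow w_j+s_ja_j\xi_j$. Let $V$ be the subspace of those $\xi$ whose update preserves $\sum_jw_j$ and every $D_{ih}(w)$ with $\{i,h\}\in\mathcal E$. Its codimension is at most $q+1$. Let
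$$\mathcal K=\Big\{\xi\in V:\ \Big\|\sum_{j\in J}\xi_js_jv_jv_j^T\Big\|\le\sigma_N\Big\},\qquad\sigma_N=4\sqrt{\frac{m\ln(2m)}N}.$$
We have $\sum_{j\in J}(v_jv_j^T)^2\preceq(2m/N)I$. By (8), the norm above has mean at most $\sigma_N/2$ when $\xi$ is standard Gaussian in $\mathbb R^J$. By Jensen's inequality, the same holds after projecting $\xi$ onto $V$. So $\mathcal K$ has Gaussian measure at least $1/2$ in $V$.

For large $\kappa$, Proposition 2 applies. After a possible change of sign, it yields $\xi\in\mathcal K\cap[-1,1]^J$ with at least $c_0N/4$ entries equal to $-1$. The update keeps $w$ in $[0,b]^n$ and moves those coordinates to a bound. The new and old Gram matrices are related by $\approx_{2\sigma_N}$.

Since $N$ decreases geometrically, there are $O(\log n)$ steps. Their errors sum to $O(\sigma_{N_0})$, which is at most $\delta$ for large $\kappa$. The final vector $\beta'$ therefore satisfies (7). Proposition 1 and Lemma 1 complete the proof. ∎

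## 4 An approximation scheme for the cardinality-constrained problems

Solutions of (4) and (5) must be binary, so they cannot be sparsified. We use Proposition 1 instead to build a short list of subsets that represents all the others.

### 4.1 A merge-and-prune algorithm

Let $H=\lceil\log_2n\rceil$. Choose rationals $\delta_0\in[\delta/(2H),\delta/H]$ and $\eta_0\in[\eta/(2H),\eta/H]$. Given a set $\mathcal E$ of pairs, call $S,S'\subseteq[n]$ *similar* if $|S|=|S'|$ and
$$G(S)\preceq(1+\delta_0)G(S'),\qquad D_{ih}(S)\le(1+\eta_0)D_{ih}(S')\quad\text{for all }\{i,h\}\in\mathcal E,$$
and the same inequalities hold with $S$ and $S'$ exchanged. For rational data, similarity can be tested exactly in polynomial time. The following algorithm adapts the list trimming familiar from knapsack problems.

> **Algorithm 1: Merge-and-Prune($\mathcal E$)**
>
> 1. Place the features at the leaves of a binary tree of height $H$.
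> 2. Give leaf $j$ the list $\{\emptyset,\{j\}\}$.
> 3. At each internal node, from the bottom up, scan all unions of one set from each child's list. Keep a union unless it is similar to a set already kept at that node.
> 4. Return the list at the root.

**Lemma 2.** *For every $S\subseteq[n]$, the returned list contains a set $S'$ with $|S'|=|S|$ such that (7) holds for $\beta=S$ and $\beta'=S'$. Every list built by the algorithm has size at most*
$$\exp\Big(O\big(m\delta_0^{-2}\log(n/\delta_0)+|\mathcal E|\log(n/\eta_0)\big)\Big).$$

*Proof.* Cardinality, $G$ and $D_{ih}$ are additive over disjoint unions. By induction, every set of leaves below a node of height $k$ has a representative of the same size in that node's list, with error $k\delta_0$ in $G$ and $k\eta_0$ in the distances of $\mathcal E$. This proves the first claim.

For the second, we assign a code to each set $S$ so that sets with equal codes are similar. The code has three parts, the first of which is $|S|$.

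*Distances.* For each $\{i,h\}\in\mathcal E$, record whether $D_{ih}(S)=0$. If it is not, record an index $j\in S$ maximizing $D_{ih}(\{j\})$, together with the integer
$$\Big\lfloor\frac{D_{ih}(S)}{\eta_0D_{ih}(\{j\})}\Big\rfloor\le\frac n{\eta_0}.$$
Equal records force the two distances to agree within a factor $1+\eta_0$.

*Gram matrix.* Let $\sigma=\delta_0/8$ and $S_1=\{j\in S:\ u_ju_j^T\not\preceq(\sigma/n)G(S)\}$. Then $(1-\sigma)G(S)\preceq G(S_1)\preceq G(S)$. By the theorem of Batson, Spielman and Srivastava [3], there are weights $w\ge0$, supported on $O(m/\sigma^2)$ elements of $S_1$, with
$$(1-\sigma)G(S_1)\preceq G(w)\preceq(1+\sigma)G(S_1).$$
Since $w_ju_ju_j^T\preceq2G(S)$, the definition of $S_1$ forces $w_j<2n/\sigma$. Round each $w_j$ down to a multiple of $\sigma$, and record the resulting vector $\bar w$. Rounding loses at most $\sigma G(S)$, so
$$(1-3\sigma)G(S)\preceq G(\bar w)\preceq(1+\sigma)G(S).$$
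Equal records force the Gram matrices to agree within a factor $(1+\sigma)/(1-3\sigma)\le1+\delta_0$.

No list contains two similar sets, so counting the codes gives the bound. ∎

### 4.2 The approximation guarantee

**Theorem 2.** *There is a deterministic algorithm that takes a rational dataset, a Gaussian kernel with rational $\gamma>0$, rationals $C>0$ and $\varepsilon\in(0,1]$, and a budget $B$. It returns sets $S_-$ and $S_+$ of exactly $B$ features with*
$$P(S_-)\le(1+\varepsilon)\min_{|S|=B}P(S),\qquad P(S_+)\ge\frac1{1+\varepsilon}\max_{|S|=B}P(S).$$
*Its running time is a polynomial in the input length times*
$$\exp\big(O(m\varepsilon^{-2}L^{17})\big),\qquad L=\ln\frac{100\,mn(1+C)}\varepsilon.$$
*For a polynomial kernel of degree $d$ with rational parameters, the same holds with exponent $O(md^2\varepsilon^{-2}\log^3(nd/\varepsilon))$.*

*Proof.* Use (6) with $\varepsilon_1=\varepsilon/12$ in place of $\varepsilon$, and with $\lambda=\min\{1,1/C\}$. We do not know the set $\mathcal E$ that belongs to an optimal solution, so we run Algorithm 1 for every set of at most $q$ pairs. There are $\exp(O(mL^2))$ of them. Let $\mathcal L$ be the union of the returned lists. Since $\delta_0^{-2}=O(\varepsilon^{-2}L^{16})$, Lemma 2 gives the stated bound for the size of $\mathcal L$ and for the time to build it.

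By Proposition 1 and Lemma 2, every $S$ has a representative $S'\in\mathcal L$ of the same size with
$$K(S')+\lambda I\approx_{\varepsilon_1}K(S)+\lambda I.\tag{9}$$
Lemma 1 then gives $P(S')\approx_{2\varepsilon_1}P(S)$.

For each $S'\in\mathcal L$ of size $B$, approximate the entries of $K(S')$ symmetrically by rationals within $\varepsilon_1\lambda/(2m)$, and add $(\varepsilon_1\lambda/2)I$. The resulting matrix $\tilde K$ satisfies $K(S')\preceq\tilde K\preceq K(S')+\varepsilon_1\lambda I$, so $P(\tilde K)\approx_{2\varepsilon_1}P(S')$. Computing $P(\tilde K)$ is a rational convex quadratic program, which can be solved exactly in polynomial time [16]. Return the sets with the smallest and largest computed values. The total loss is at most a factor $e^{6\varepsilon_1}\le1+\varepsilon$.

For a polynomial kernel, run Algorithm 1 once, with $\mathcal E=\emptyset$ and $\delta=\varepsilon_1/d$. Then (3) gives (9) with $\lambda=0$, and the kernel entries can be computed exactly. ∎

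For example, fix $\varepsilon$, let $C$ and the input length be polynomial in $n$, and let $m\le n/\log^{18}n$. The Gaussian algorithm then takes time $2^{o(n)}$ at every bandwidth. Enumeration at $B=n/2$ takes time $2^{n-o(n)}$.

**Remark 2.** The list $\mathcal L$ depends on neither the labels nor $\gamma$, and (9) holds for all radial kernels. The same list therefore approximates other criteria, such as the kernel ridge regression objective $y^T(K(S)+\lambda I)^{-1}y$.

## 5 Computational lower bounds

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ variables and $M$ clauses cannot be solved in time $2^{o(N+M)}$ [14]. The next theorem, proved in Appendix A.2, shows that an exponent linear in $m$ is needed even when the budget is far larger than $m$.

**Theorem 3.** *Assume ETH and fix $a\ge1$. Consider Gaussian instances with $n\ge m^a$, $B=n/2$ and polynomially bounded integer data. No algorithm running in time $2^{o(m)}\mathrm{poly}(n)$ approximates*

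1. *problem (4) within a factor $1.04$, even when $\gamma=1$ and $C=10$; or*
2. *problem (5) within a factor $n$, even when $C$ and $1/\gamma$ are polynomial in $n$.*

## 6 Conclusion

At fixed relative accuracy and up to logarithmic factors, a soft-margin Gaussian SVM on $m$ samples needs $m$ rescaled features in the worst case. In the same sense, and under ETH, selecting an exact number of features takes time exponential in $m$. Neither bound depends on the bandwidth. Although the Gaussian kernel is not supermodular, it behaves locally like a polynomial kernel of polylogarithmic degree once a few distances are fixed.

Our guarantees concern the training objective. The constants and the powers of the logarithms are far too large for direct use, and the results say nothing useful about benchmarks with $m>n$, such as those of [10]. Natural next questions are whether $O(m/\varepsilon^2)$ features suffice, and whether the dependence on $\log C$ can be removed so as to cover the hard margin.

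## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[2] B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.

[3] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[4] A. Brown, A. Laddha, M. Singh. Fast algorithms for maximizing the minimum eigenvalue in fixed dimension. *Oper. Res. Lett.*, 2024.

[5] X. Chen, R. Tessera, X. Wang, G. Yu. Metric sparsification and operator norm localization. *Adv. Math.* 218, 2008.

[6] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[7] A. Cotter, J. Keshet, N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

[8] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 2017.

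[9] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[10] F. D'Onofrio, Y. Faenza, L. Palagi. Feature selection in nonlinear SVMs via local search and submodular optimization. arXiv:2507.23711.

[11] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[12] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.

[13] I. Guyon, J. Weston, S. Barnhill, V. Vapnik. Gene selection for cancer classification using support vector machines. *Mach. Learn.* 46, 2002.

[14] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[15] A. Jiménez-Cordero, J. M. Morales, S. Pineda. A novel embedded min-max approach for feature selection in nonlinear support vector machine classification. *European J. Oper. Res.* 293, 2021.

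[16] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20, 1980.

[17] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.

[18] S. Paul, M. Magdon-Ismail, P. Drineas. Feature selection for linear SVM with provable guarantees. *Pattern Recognition* 60, 2016.

[19] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[20] F. Schäfer, T. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 2021.

[21] I. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

[22] R. Tamura, Y. Takano, R. Miyashiro. Feature subset selection for kernel SVM classification via mixed-integer optimization. arXiv:2205.14325.

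[23] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[24] J. Wang, S. Dey, Y. Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415.

[25] J. Weston, S. Mukherjee, O. Chapelle, M. Pontil, T. Poggio, V. Vapnik. Feature selection for SVMs. *NIPS*, 2000.

## A Appendix

### A.1 Proof of Proposition 1

We use the parameters (6). In particular, $\ell>4$ and $me^{-\ell}=\lambda\varepsilon/100$.

In the first two lemmas, $z_1,\dots,z_m$ are arbitrary points of a Euclidean space, $\rho(i,h)=\|z_i-z_h\|$ and $K_{ih}=e^{-\rho(i,h)^2}$. A *ball* of radius $R$ is a set $\{h\in[m]:\rho(i,h)\le R\}$ with $i\in[m]$.

**Lemma 3 (decay).** *The matrix $W=(K+\lambda I)^{-1/2}$ satisfies $|W_{ih}|\le2\lambda^{-1/2}e^{-\rho(i,h)/\sqrt\ell}$.*

*Proof.* Let $\theta=\ell^{-1/2}$. Fix a unit vector $v$, and put $T=\mathrm{diag}(e^{\theta\langle v,z_i\rangle})$. For $\omega\sim\mathcal N(0,2I)$,
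$$e^{-\|z\|^2+\theta\langle v,z\rangle}=e^{\theta^2/4}e^{-\|z-\theta v/2\|^2}=e^{\theta^2/4}\,\mathbb E\,e^{\mathrm i\langle\omega,z-\theta v/2\rangle}.$$
Apply this with $z=z_i-z_h$ and take real parts. For every $a\in\mathbb R^m$,
$$a^TTKT^{-1}a=e^{\theta^2/4}\,\mathbb E\Big[\Big|\sum_ia_ie^{\mathrm i\langle\omega,z_i\rangle}\Big|^2\cos\frac{\theta\langle\omega,v\rangle}2\Big].$$
The squared modulus is at most $m\|a\|^2$. The cosine is negative only if $|\langle\omega,v\rangle|>\pi/\theta$, an event of probability at most $2e^{-\pi^2\ell/4}$. Hence
$$a^TTKT^{-1}a\ge-2e^{1/4}me^{-\ell}\|a\|^2\ge-\tfrac\lambda2\|a\|^2.$$
For $s\ge\lambda$, it follows that $a^TT(K+sI)T^{-1}a\ge\frac s2\|a\|^2$ for all $a$, and so $\|T(K+sI)^{-1}T^{-1}\|\le2/s$. Choosing $v$ with $\langle v,z_i-z_h\rangle=\rho(i,h)$ gives
$$\big|\big((K+sI)^{-1}\big)_{ih}\big|\le\frac2s\,e^{-\theta\rho(i,h)}.$$
Finally, insert this bound into $W=\frac1\pi\int_0^\infty(K+(\lambda+s)I)^{-1}s^{-1/2}\,ds$. ∎

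**Lemma 4 (local to global).** *Let $\Delta$ be symmetric with $|\Delta_{ih}|\le e^{-\rho(i,h)^2/2}$. Suppose that*
$$|a^T\Delta a|\le\frac\varepsilon{50}\,a^T(K+\lambda I)a$$
*for every $a$ supported in a ball of radius $R=8\ell^{5/2}$. Then $K+\Delta+\lambda I\approx_\varepsilon K+\lambda I$.*

*Proof.* It suffices to show that $M=W\Delta W$ has norm at most $\varepsilon/2$.

*Truncation.* Let $R_0=2\ell^{3/2}$ and $\zeta=2me^{-2\ell}=2\lambda^2\varepsilon^2/(10^4m)$. Obtain $W_0$ and $\Delta_0$ from $W$ and $\Delta$ by setting to zero the entries with $\rho(i,h)>R_0$. By Lemma 3 and the hypothesis,
$$\|W-W_0\|\le\zeta\lambda^{-1/2},\qquad\|\Delta-\Delta_0\|\le\zeta.$$
Also $\|W\|\le\lambda^{-1/2}$, $\|W_0\|\le2\lambda^{-1/2}$ and $\|\Delta\|\le m$. So $M_0=W_0\Delta_0W_0$ satisfies
$$\|M-M_0\|\le(3m+4)\zeta/\lambda\le\varepsilon/100.$$
The entries of $M_0$ vanish at distances above $3R_0$.

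*Localization of the norm.* Let $p=\lceil\ell\rceil$. For some $i$,
$$\|M_0\|^{2p}\le\operatorname{tr}M_0^{2p}\le m\,(M_0^{2p})_{ii}.$$
The entry $(M_0^{2p})_{ii}$ is a sum over closed walks of length $2p$ from $i$. Every walk with nonzero weight stays in the ball $U$ of radius $3pR_0$ around $i$. Hence $(M_0^{2p})_{ii}\le\|(M_0)_U\|^{2p}$, where the subscript denotes a principal submatrix. Since $m^{1/(2p)}<2$, some unit vector $v$ supported in $U$ has $|v^TM_0v|\ge\|M_0\|/2$.

*Use of the local hypothesis.* The vector $a=W_0v$ is supported within distance $(3p+1)R_0\le R$ of $i$. Since $\|W^{-1}\|\le\sqrt{2m}$,
$$a^T(K+\lambda I)a=\|W^{-1}W_0v\|^2\le\big(1+\zeta\sqrt{2m/\lambda}\big)^2\le2.$$
Therefore
$$|v^TM_0v|=|a^T\Delta_0a|\le\frac{2\varepsilon}{50}+\frac{4\zeta}\lambda\le\frac\varepsilon{20}.$$
We conclude that $\|M\|\le\varepsilon/10+\varepsilon/100$. ∎

The next lemma supplies the local origins. It applies the covering procedure of [2] to farthest-first nets [11, 12], so that its bound does not depend on the range of the distances.

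**Lemma 5 (few distances serve all balls).** *Let $\rho$ be a pseudometric on $[m]$, and let $0<\eta<1$. There is a set $\mathcal E$ of at most $4m\log_2(16/\eta)$ pairs with the following property. For every ball $U$, of any radius $R>0$, there is an origin $o\in[m]$ such that each $h\in U$ has a proxy $\bar h\in[m]$ satisfying*
$$\rho(h,\bar h)\le\eta R,\qquad\rho(o,\bar h)\le(8\log_2m+12)R,\qquad\bar h=o\ \text{ or }\ \{o,\bar h\}\in\mathcal E.$$

*Proof.* Order the points so that each one is as far as possible from the set of its predecessors. Let $r_i$ be that distance, with $r_i=\infty$ for the first point. These distances are nonincreasing along the order.

For each scale $s\in\{2^k:k\in\mathbb Z\}$, let $N_s=\{i:r_i>\eta s/2\}$. Every point lies within $\eta s/2$ of $N_s$. For $i\in N_s$, let $U_i=\{h\in N_s:\rho(i,h)\le2s\}$. Let $\mathcal F$ be the family of those $U_i$ that have at least two elements, and let $A_s$ be their union.

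*Construction at scale $s$.* While $\mathcal F$ is nonempty, do the following.

1. Pick $U_o\in\mathcal F$ and set $X=U_o$.
2. Let $Z$ be the union of the members of $\mathcal F$ that meet $X$. If $|Z|>2|X|$, replace $X$ by $Z$ and repeat this step.
3. Add to $\mathcal E$ the pairs $\{o,z\}$ with $z\in Z\setminus\{o\}$. Assign the origin $o$ to every member of $\mathcal F$ that meets $X$, and delete those members from $\mathcal F$.

Step 2 makes at most $\log_2m$ replacements, so $Z$ lies within distance $2s(2\log_2m+3)$ of $o$. Each $X$ is a union of current members of $\mathcal F$, so the final sets $X$ of different rounds are disjoint. Hence scale $s$ contributes at most $2|A_s|$ pairs.

*Counting.* Two points that both have $r_i>4s$ are more than $4s$ apart. Each point of $A_s$ with $r_i>4s$ has another point $h\in N_s$ within distance $2s$. This neighbor must have $r_h\le4s$, and no two such points can share a neighbor. Thus
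$$|A_s|\le2\,\big|\{h:\ \eta s/2<r_h\le4s\}\big|.$$
Each $h$ is counted at no more than $\log_2(16/\eta)$ scales, which gives the bound on $|\mathcal E|$. Only these scales need to be processed, so the construction takes polynomial time.

*The covering property.* Let $U$ have center $i$ and radius $R$. Take the scale $s\in[R,2R)$, and let $\bar h$ be a nearest point of $N_s$ to $h$. Then $\rho(h,\bar h)\le\eta R$. For $h\in U$ we have $\rho(\bar i,\bar h)\le R+\eta s\le2s$, so $\bar h\in U_{\bar i}$. If $U_{\bar i}$ is a singleton, take $o=\bar i$. Otherwise take the origin assigned to $U_{\bar i}$. ∎

**Proof of Proposition 1.** Apply Lemma 5 to the pseudometric $\sqrt{D_{ih}(\beta)}$. Its conclusion is invariant under rescaling, so the same $\mathcal E$ serves every $\gamma>0$. It suffices to treat one Gaussian kernel, because the desired inequalities are trivial for $\gamma=0$ and can be integrated against $\mu$.

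Let $\beta'$ satisfy (7). Write $K=K(\beta)$ and $\rho(i,h)=\sqrt{\gamma D_{ih}(\beta)}$, and use primes for the same objects at $\beta'$. The first condition in (7) gives $\rho/\sqrt2\le\rho'\le2\rho$. Hence $\Delta=K'-K$ satisfies $|\Delta_{ih}|\le e^{-\rho(i,h)^2/2}$. It remains to verify the local hypothesis of Lemma 4.

Let $U$ be a ball of radius $R=8\ell^{5/2}$, and let $o$ be its origin. For $i,h\in U$, define
$$\Gamma_{ih}=\gamma(e_i-e_o)^TG(\beta)(e_h-e_o).$$
Then $\Gamma'\approx_\delta\Gamma$ and $\Gamma_{hh}=\rho(o,h)^2$. Both $\rho(o,h)$ and $\rho(o,\bar h)$ are at most $(8\log_2m+13)R\le12\ell R\le\sqrt t$.

Put $\Lambda=\mathrm{diag}(e^{-\Gamma_{hh}})$ and
$$A_k=\frac{\Lambda(2\Gamma)^{\circ k}\Lambda}{k!},\qquad\hat A_k=\frac{\Lambda(2\Gamma')^{\circ k}\Lambda}{k!},\qquad\hat K=\sum_{k\ge0}\hat A_k.$$
Note that $K_U=\sum_{k\ge0}A_k$, and that $\hat A_k$ uses the same diagonal matrix as $A_k$. We compare $\hat K$ first with $K'_U$ and then with $K_U$.

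*The diagonal factors.* By the second condition in (7) and the triangle inequality,
$$|\rho'(o,h)-\rho(o,h)|\le|\rho'(o,\bar h)-\rho(o,\bar h)|+\rho'(h,\bar h)+\rho(h,\bar h)\le\eta\sqrt t+3\eta R\le2\eta\sqrt t.$$
Since $\rho'(o,h)+\rho(o,h)\le3\sqrt t$, we get $|\Gamma'_{hh}-\Gamma_{hh}|\le6\eta t$. Moreover,
$$\hat K_{ih}=K'_{ih}\exp\big(\Gamma'_{ii}-\Gamma_{ii}+\Gamma'_{hh}-\Gamma_{hh}\big).$$
As $K'_{ih}\le1$ and $12\eta t\le1$, it follows that
$$\|\hat K-K'_U\|\le24m\eta t=\varepsilon\lambda/100.\tag{10}$$

*The polynomial terms.* By (3), $\pm(\hat A_k-A_k)\preceq(e^{k\delta}-1)A_k$. Let $k_0=\lceil22t\rceil$. For $k\le k_0$ we have $e^{k\delta}-1\le46\delta t\le\varepsilon/50$. For $k>k_0$,
$$e^{k\delta}\|A_k\|\le2^k\operatorname{tr}A_k\le m\frac{(4t)^k}{k!}\le m\Big(\frac{4et}k\Big)^k\le m2^{-k}.$$
These terms sum to at most $m2^{-k_0}\le me^{-\ell}=\varepsilon\lambda/100$. Therefore
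$$\pm(\hat K-K_U)\preceq\frac\varepsilon{50}K_U+\frac{\varepsilon\lambda}{100}I.\tag{11}$$

Together, (10) and (11) give $\pm\Delta_U\preceq\frac\varepsilon{50}(K_U+\lambda I)$. Lemma 4 completes the proof. ∎

### A.2 Proof of Theorem 3

Both parts start from a 3-SAT formula with $N$ variables and $M$ clauses, and produce $m=O(N+M)$ samples. The number $n$ of features can be any sufficiently large even integer, and we take it polynomial in $N+M$ with $n\ge m^a$. In each case, evaluating the objective of an approximate solution to high accuracy decides satisfiability.

**Part 1.** Add $T=2000$ fresh variables, each with a unit clause. Create one feature per literal. Add enough zero columns that every set of literals can be completed with them to size $B=n/2$. The samples are listed below, with unspecified entries equal to zero:

- the origin, labeled $-1$;
- for each variable, the vector with entry $1$ on its two literals, labeled $-1$;
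- for each clause, the vector with entry $3$ on its literals, labeled $+1$.

Take $\gamma=1$ and $C=10$.

Suppose the formula is satisfiable, and select the true literals. The negative samples then have squared norm at most $1$, and the positive samples have squared norm at least $9$. With $A=2/(e^{-1}-e^{-9})$, the function $g(x)=-Ae^{-\|x\|^2}$ and the bias $b=1+Ae^{-9}$ incur no loss in (2). So the minimum in (4) is at most $A^2/2<14.8$.

Suppose the formula is unsatisfiable, and let $S$ be any set of features. If $S$ contains no literal of some clause, the sample of that clause coincides with the origin. Setting $\alpha=C$ on these two samples gives $P(S)\ge20$.

Otherwise, $S$ contains the literals of all the added unit clauses, and both literals of some original variable $v$. Put dual weight $15/T$ on each added clause, $13.5/T$ on each fresh variable, and $1.5$ on $v$. This is feasible in (1). Dropping the terms between opposite classes, which are nonpositive, gives
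$$\alpha^TYKY\alpha\le15^2\big(\tfrac1T+e^{-18}\big)+13.5^2\big(\tfrac1T+e^{-2}\big)+2(13.5)(1.5)e^{-3}+1.5^2<29.2.$$
Hence $P(S)>30-14.6=15.4>1.04\cdot14.8$.

**Part 2.** For $z\in\mathbb R^N$, give the two literals of variable $v$ the values $z_v$ and $1-z_v$. Form $B_0=N+M$ groups of affine functions of $z$:

- for each variable, the functions $z_v$ and $z_v-1$;
- for each clause, the sum of its literal values minus $k$, for $k=1,2,3$.

Add $n/2-B_0$ zero functions, and complete the list with copies of the constant $1$. This gives functions $\varphi_1,\dots,\varphi_n$.

The only negative sample is the origin. The positive samples are the vectors $(\varphi_j(p))_{j\in[n]}$, where $p$ ranges over $0,Ne_1,\dots,Ne_N$. These are the vertices of a simplex that contains $[0,1]^N$. Thus $m=N+2$, and every sample has squared norm at most $Q=9nN^2$. Take $\gamma=1/(1024Q^3)$ and $C=1/(16\gamma^2Q^2)$.

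Suppose the formula is unsatisfiable, and let $|S|=n/2$. We claim that $\max_{j\in S}|\varphi_j(z)|\ge1/4$ for every $z$. This is clear if $S$ contains a constant $1$ or two functions from one group. Otherwise, $S$ contains exactly one function from each group, and those from the variable groups specify an assignment. If each of them is below $1/4$ in absolute value, then a clause violated by that assignment has literal sum below $3/4$. The selected function of that clause then exceeds $1/4$ in absolute value, which proves the claim.

Consequently, the convex hull of the positive samples, restricted to $S$, is at distance at least $1/4$ from the origin. So some unit vector $w$ has $\langle w,x\rangle\ge1/4$ on all of them. The function $g(x)=16\langle w,x\rangle e^{-\gamma\|x\|^2}$ has squared norm $128/\gamma$, and with $b=-1$ it incurs no loss. Thus $P(S)\le64/\gamma$.

Suppose instead that $z\in\{0,1\}^N$ satisfies the formula. Let $S$ consist of the $n/2$ functions that vanish at $z$. Write $z$ as a convex combination of the vertices, with coefficients $\pi$. Let $\nu\in\mathbb R^m$ equal $-1$ on the negative sample and $\pi$ on the positive samples. Then $\sum_i\nu_i=0$ and $\sum_i\nu_ix^i_j=0$ for all $j\in S$, so
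$$\sum_{i,h}\nu_i\nu_h\big(1-\gamma D_{ih}(S)\big)=0.$$
We have $|e^{-s}-1+s|\le s^2/2$ for $s\ge0$, as well as $D_{ih}(S)\le4Q$ and $\|\nu\|_1=2$. Therefore $\nu^TK(S)\nu\le32\gamma^2Q^2$. The dual point $\alpha=CY\nu$ is feasible, and it gives
$$P(S)\ge2C-16C^2\gamma^2Q^2=C=Q\cdot\frac{64}\gamma.$$
The gap between the two cases is $Q>n$. ∎

### A.3 Two examples on the unit vectors

Let the samples be the origin and the $N=m-1$ unit vectors of $\mathbb R^N$, and let $\gamma=1$.

**The distance conditions in (7) cannot be dropped.** Take $\beta=\mathbf 1$ and $\beta'=(1+\sigma)\mathbf 1$ with $0<\sigma\le1$, so that $G(\beta')\approx_\sigma G(\beta)$. Let $a$ equal $-e^{-1}$ at the origin and $1/N$ elsewhere. For $\lambda\le1/N$,
$$a^T(K(\beta)+\lambda I)a\le\frac3N,\qquad a^TK(\beta')a\ge\big(e^{-1}-e^{-1-\sigma}\big)^2.$$
Hence even a constant-factor approximation of the regularized kernel matrix requires $\sigma=O(m^{-1/2})$.

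**A linear number of features is necessary.** Label the origin $-1$ and the other samples $+1$, and take $C=10$. A multiple of $e^{-\|x\|^2}$ together with a bias shows that $P(\mathbf 1)\le2/(1-e^{-1})^2<5.1$. If any feature has weight zero, two samples with opposite labels coincide, and $P\ge20$. So preserving the objective within a factor $3$ requires all $m-1$ features, however they are rescaled.
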